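# ANY DENSITY ABOVE LANDAU'S SUFFICES FOR APPROXIMATE SPECTRUM-BLIND RECOVERY AT A BOUNDED BIT RATE: ARBITRARY SUPPORTS, GAUSSIAN AMPLITUDES, PRIME LENGTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Universal sampling patterns allow a multiband sequence to be reconstructed from exact samples at the Landau density, whatever its spectral support. We show that an approximate form of this property survives quantization. For every large prime length $N$, we construct deterministically a set of DFT rows of any prescribed size with the following property. In *every* column submatrix, all but $\eta N$ singular values exceed a positive constant that depends only on $\eta$. Consequently, if the spectral amplitudes are independent standard Gaussians and the density exceeds the occupancy by a fixed margin, then for every support, the support and the signal are recovered with high probability to any prescribed accuracy, from a number of bits per sample that does not grow with $N$. Our proof gives no explicit value for this number, and the decoder is an exhaustive search.

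## 1. INTRODUCTION

A sequence of length $N$ is multiband if its discrete Fourier transform (DFT) vanishes outside a set $K$ of frequencies. The fraction $\Omega=|K|/N$ is its spectral occupancy, and no sampling density below $\Omega$ permits reconstruction [2]. Feng and Bresler [3] showed that, on a *universal* pattern, exact samples at essentially this density determine almost every such sequence even when $K$ is unknown. Determining all of them takes twice the density [4]. Universality is an algebraic property [5, 6] and says nothing about distorted samples. The bunched pattern, for example, is universal but exponentially ill-conditioned [7, 8].

Gastpar and Bresler [1] asked what density is needed once the samples are quantized. For a uniformly random support and Gaussian amplitudes they derived a necessary condition. To evaluate it they assumed a pattern with orthogonal columns on every support, which they noted does not exist in general. The resulting excess density vanishes at high bit rates. They left open the design of universal patterns that perform well under distortion.

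Later work falls into three groups. For *random* supports and random DFT rows, the limiting singular value law is known [9], support recovery has been studied by the replica method [10], and basis pursuit succeeds at a small linear sparsity [11]. For *all* supports, the restricted isometry property gives bounded noise gain, but the known bounds at a fixed density reach only $|K|\le N/\mathrm{polylog}\,N$ [12]. Finally, Chen, Goldsmith and Eldar [13] obtained log-determinant bounds for all supports at the Landau density, using Gaussian modulators in place of plain samples. We know of no earlier result that combines plain samples of the sequence, all supports, a density near $\Omega$, and a precision independent of $N$.

In this paper we obtain such a result for large prime $N$. We construct a pattern for which every column submatrix has full rank at a fixed precision, up to $\eta N$ exceptional directions (Theorem 1). Suppose that the density exceeds $\Omega$ by $\epsilon$ and that the amplitudes are independent standard Gaussians. Then, for each support, a scalar quantizer with $B(\epsilon)$ bits suffices to recover all but $\epsilon N$ of the support indicators, with squared error at most $\epsilon N$, with high probability (Theorem 2). These two theorems rest on a compactness argument and give no explicit constants. We therefore also show that power-residue patterns work with $O(\log N)$ bits and an explicit singular value bound (Theorem 3). Lastly, at densities bounded away from 0 and 1, no pattern allows a singular value bound that is polynomial in $\eta$ (Theorem 4).

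The pattern consists of the instants at which a sum of about $\log^2N$ tones is largest. We show that it imitates a random pattern on all supports simultaneously, without a union bound over the supports. We then compare a random pattern with a periodic one on an auxiliary group, where Chebotarev's theorem applies. The tools are borrowed: the Gaussian behavior of lacunary sums [14], small-bias sets [15], pairing expansions as for random Toeplitz matrices [16], the Cauchy–Schwarz argument of [17], and Fourier regularization with transfer to a torus [18, 19, 20].

Exchanging time and frequency, the same results hold for a sparse one-dimensional image of prime length that is measured on a subset of the Cartesian Fourier grid.

## 2. NONUNIFORM SAMPLING

Let $N$ be prime and write $e(u)=\exp(2\pi i u)$. A sequence $x$ and its DFT $X$ are related by
$$x(a)=N^{-1/2}\sum_{k\in\mathbb Z_N}X(k)\,e(ak/N).$$
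A sampling pattern is a set $c\subset\mathbb Z_N$ of size $p$. Let $A_c$ consist of the rows of this unitary matrix indexed by $c$, and let $A_{c,K}$ retain only the columns in $K$. The distorted samples are $y=A_cX+z$.

Chebotarev's theorem [5] states that every square submatrix of a DFT matrix of prime order is invertible. Thus $A_{c,K}$ has rank $\min(p,|K|)$. We need a robust version of this property.

**Definition.** A pattern $c$ is *$(\eta,\sigma)$-universal* if, for every $K\subset\mathbb Z_N$, the matrix $A_{c,K}$ has at least $\min(p,|K|)-\eta N$ singular values that are $\ge\sigma$.

The proof uses other frequency groups as well. Let $G$ be a finite abelian group. Its characters $a\in\hat G$ play the role of time indices, and $\hat f(a)=E_k f(k)\overline{a(k)}$. On $\ell^2(G)$, let $P_K$ be the coordinate projection onto $K$, and let $T_uf(k)=f(k+u)$. For a real function $g$ on $\hat G$, let $M_g$ be the operator with eigenvalue $g(a)$ on the character $a$:
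$$M_g=\sum_{u\in G}d(u)T_u,\qquad d(u)=E_a\,g(a)\overline{a(u)}. \tag{1}$$
We write $M_c$ when $g=1_c$. For $G=\mathbb Z_N$ we identify time $a$ with the character $k\mapsto e(-ak/N)$, so that $M_c=A_c^HA_c$.

For a signal-to-noise ratio $\beta>0$, define
$$J(c,K)=\frac{\log\det(I+\beta P_KM_cP_K)}{|G|\log(1+\beta)}. \tag{2}$$
This is a normalized form of the mutual information in Eqn. (5) of [1]. The formula for a rank-one update of a determinant gives two facts. Adding one element to $c$ or to $K$ increases $J$ by an amount in $[0,1/|G|]$. Moreover, the gain from adding an element to $c$ decreases as $c$ grows; that is, $J$ is submodular in $c$.

Fix $\rho\in(0,1)$. For $\kappa:G\to[0,1]$, let $\bar J(\kappa)$ be the expectation of $J(c,K)$ when each $a$ belongs to $c$ with probability $\rho$ and each $k$ belongs to $K$ with probability $\kappa(k)$, all independently. Coupling the two random supports gives
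$$|\bar J(\kappa)-\bar J(\kappa')|\le E_k|\kappa(k)-\kappa'(k)|\quad\text{for every }\beta. \tag{3}$$

## 3. DESIGN OF THE SAMPLING PATTERN

Let $N$ be large, and put $r=\lceil\log^2N\rceil$ and $h=\lfloor\sqrt{\log N}\rfloor$. We choose $s_1,\dots,s_r\in\mathbb Z_N$ such that
$$\sum_i\nu_is_i\ne0\quad\text{for all integers }\nu_i\text{ with }0<\sum_i|\nu_i|\le h, \tag{4}$$
$$\Big|\frac1r\sum_i\cos(2\pi as_i/N)\Big|\le\frac{3}{\sqrt{\log N}}\quad\text{for all }a\ne0. \tag{5}$$

This can be done greedily. Let
$$\Phi_j=\sum_{a\ne0}\cosh\Big((\log N)^{-1/2}\sum_{i\le j}\cos(2\pi as_i/N)\Big).$$
By Hoeffding's lemma, the average of $\Phi_{j+1}$ over all values of $s_{j+1}$ is at most $\exp(1/(2\log N))\Phi_j$. Condition (4) forbids at most $h(2r+1)^h\le N/r$ values. We take an allowed value that minimizes $\Phi_{j+1}$. Then
$$\Phi_r\le(1-1/r)^{-r}\exp\big(r/(2\log N)\big)\,N\le4N^2,$$
which implies (5). The procedure takes $O(N^2\log^2N)$ arithmetic operations.

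Now set
$$g_0(a)=\sqrt{2/r}\,\sum_{i=1}^r\cos(2\pi as_i/N),$$
and let **$c(N,p)$ consist of the $p$ indices at which $g_0$ is largest**, with ties broken arbitrarily. With $S=\{\pm s_1,\dots,\pm s_r\}$, we have $M_{g_0}=(2r)^{-1/2}\sum_{u\in S}T_u$.

We compare this pattern with a random one through traces. Let $\operatorname{tr}$ be the normalized trace, and consider a word
$$w=P_K^{\mu_0}M_gP_K^{\mu_1}M_g\cdots P_K^{\mu_{n-1}}M_g,\qquad\mu_j\in\{0,1\}.$$
By (1), its trace is a sum over closed walks:
$$\operatorname{tr}w=\sum_{u_1+\dots+u_n=0}\ \prod_{j}d(u_j)\ E_k\prod_{j:\,\mu_j=1}1_K(k+u_1+\dots+u_j). \tag{6}$$

A *diagram* $\pi$ consists of the marks $\mu_j$ and a partition of $\{1,\dots,n\}$ into pairs $l_i<l_i'$. It describes the walk that takes a step $v_i$ at time $l_i$ and the step $-v_i$ at time $l_i'$. The positions of this walk are the linear forms
$$\psi_j=k+\sum_{i:\ l_i\le j<l_i'}v_i,\qquad 0\le j<n .$$
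Define $t_\pi(\kappa)=E\prod_\psi\kappa(\psi)$, where $k$ and the $v_i$ are independent and uniform, and the product runs over the *distinct* forms among the $\psi_j$ with $\mu_j=1$. This definition makes sense on any compact abelian group. The mean of $\kappa$ is one of the numbers $t_\pi(\kappa)$.

First, consider a random model. Let the $g(a)$ be independent real standard Gaussians, and draw $K$ independently with probabilities $\kappa$. Then $E\,d(u)d(u')=1\{u+u'=0\}/|G|$. Two distinct forms take the same value with probability $1/|G|$. Wick's formula therefore gives
$$E\operatorname{tr}w=\sum_\pi t_\pi(\kappa)+O_n(1/|G|), \tag{7}$$
where the sum runs over all pairings and is empty for odd $n$.

Second, consider $g=g_0$ and an arbitrary $K\subset\mathbb Z_N$. For $n\le h$, condition (4) forces a closed walk to use each $s_i$ equally often with either sign. Only $O_n(r^{n/2-1})$ closed walks use some $\pm s_i$ more than twice. Up to $O_n(1/r)$, the sum (6) is therefore $\sum_\pi t_\pi(1_K)$, except that the $v_i$ are uniform on $S$ instead of $\mathbb Z_N$.

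We replace these variables one at a time. With the other steps fixed, the product in (6) has the form $F_1(k+v_i)F_2(k)$, where $0\le F_1,F_2\le1$. By (5) and Parseval's formula, its average over $k\in\mathbb Z_N$ and $v_i\in S$ differs from its average over $k,v_i\in\mathbb Z_N$ by at most $3/\sqrt{\log N}$. Hence
$$\operatorname{tr}w=\sum_\pi t_\pi(1_K)+O_n\big(1/\sqrt{\log N}\big),\quad\text{uniformly in }K. \tag{8}$$

Third, we show that $t_\pi$ is insensitive to small Fourier coefficients:
$$|t_\pi(\kappa)-t_\pi(\kappa')|\le n\max_a|\hat\kappa(a)-\hat\kappa'(a)|. \tag{9}$$
By telescoping, it suffices to bound an average in which one form carries $f=\kappa-\kappa'$ and the others carry functions bounded by 1. Starting the closed walk at another position is a bijective change of variables that yields another diagram. We may thus assume that $f$ sits at $\psi_0=k$.

Every other form $\psi_j$ has $j$ in one of the intervals $[l_i,l_i')$. Choose a minimal subfamily of these intervals with the same union, and sort it by left endpoint. By minimality, only consecutive members can meet. It therefore splits into two families $\mathcal F_1,\mathcal F_2$, each consisting of disjoint intervals.

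Introduce independent uniform variables $y_1,y_2$. Substitute $k+y_1+y_2$ for $k$, and $v_i-y_b$ for $v_i$ when $i\in\mathcal F_b$. This does not change the average. A form whose index is covered by $\mathcal F_b$ does not depend on $y_b$. For fixed $k$ and $v_i$, the average over $y_1,y_2$ thus has the form
$$E\,f(k+y_1+y_2)F_1(y_1)F_2(y_2),\qquad|F_1|,|F_2|\le1 .$$
By Parseval's formula its modulus is at most $\max|\hat f|$. This proves (9).

Last, we pass from words to $J$. Consider two sequences of models $(P_K,M_g)$, each of one of the two types above, whose expected word traces differ by $o(1)$. By (7) and (8) without marks, the expected spectral distribution of $M_g$ has asymptotically standard Gaussian moments. Choose $\tau$ so that a standard Gaussian exceeds $\tau$ with probability $\rho$, and let $D$ be the spectral projection of $M_g$ onto $(\tau,\infty)$.

Fix $m\ge1$ and $\delta>0$. There is a polynomial $\varphi$ within $\delta$ of $1_{(\tau,\infty)}$ in the Gaussian $L^m$ norm. Convergence of moments gives
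$$\big(E\operatorname{tr}|D-\varphi(M_g)|^m\big)^{1/m}\le\delta+o(1).$$
By Hölder's inequality for traces, $E\operatorname{tr}(P_KD)^m$ is then within $m\delta(1+\delta)^{m-1}+o(1)$ of $E\operatorname{tr}(P_K\varphi(M_g))^m$, which is a fixed combination of word traces. Since $\delta$ is arbitrary, the two models have asymptotically equal values of $E\operatorname{tr}(P_KDP_K)^m$. By the Weierstrass theorem on $[0,1]$, the same holds for $E\operatorname{tr}\log(I+\beta P_KDP_K)$.

In the random model, $D=M_c$ for a pattern with independent inclusions of probability $\rho$. In the deterministic model, $D=M_c$ for $c=\{g_0>\tau\}$. This set has $\rho N+o(N)$ elements, and it contains or is contained in $c(N,p)$. If $p/N\to\rho$, the two sets differ in $o(N)$ points, which changes $J$ by $o(1)$. We have proved the following.

**Lemma 1 (Comparison).** *Fix $\rho\in(0,1)$ and $\beta>0$.*

*(a) Let $\kappa_n,\kappa_n'$ be $[0,1]$-valued functions on finite abelian groups, possibly different ones, whose orders tend to infinity. If $t_\pi(\kappa_n)-t_\pi(\kappa_n')\to0$ for every diagram, then $\bar J(\kappa_n)-\bar J(\kappa'_n)\to0$. The hypothesis holds if the groups coincide and $\max|\hat\kappa_n-\hat\kappa_n'|\to0$.*

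*(b) If $N\to\infty$ through primes and $p/N\to\rho$, then*
$$\max_{K\subset\mathbb Z_N}\big|J(c(N,p),K)-\bar J(1_K)\big|\to0 .$$

## 4. UNIVERSALITY AT A FIXED PRECISION

It remains to bound $\bar J(1_K)$ from below. We begin with a favorable case. Suppose that $G$ has a subgroup $H$ of prime order $L$, and that $\kappa$ has mean $\Omega$ on every coset of $H$.

Independent sampling is at least as informative as sampling in blocks. Indeed, fix the pattern outside a block $\{a_1,\dots,a_n\}$, and include the $a_i$ independently in turn. By submodularity, the expected gain from $a_i$ is at least $\rho$ times its gain when all of $a_1,\dots,a_{i-1}$ are present. Summing over $i$, the expected gain is at least that of including the whole block with probability $\rho$.

We apply this successively to the fibers of the restriction map $\hat G\to\hat H$. It follows that $\bar J(\kappa)$ is at least the expectation of $J$ for the periodic pattern $\{a:a|_H\in c'\}$, where $c'\subset\hat H$ has independent inclusions of probability $\rho$.

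For this pattern, (1) involves only shifts by elements of $H$. The problem splits into one $L$-point DFT for each coset, with rows $c'$ and with columns $K'$ given by the part of $K$ in that coset. By Chebotarev's theorem, each of these matrices has rank $\min(|c'|,|K'|)$. Let $\sigma_L>0$ be the least nonzero singular value among all submatrices of the unitary $L$-point DFT. The sizes $|c'|$ and $|K'|$ have means $\rho L$ and $\Omega L$, and variances at most $L/4$. Hence
$$E\min(|c'|,|K'|)\ge L\min(\rho,\Omega)-\sqrt L .$$
This gives the next lemma.

**Lemma 2 (Periodic Patterns).** *If $\kappa$ has mean $\Omega$ on every coset of a subgroup of prime order $L$, then*
$$\bar J(\kappa)\ge\min(\rho,\Omega)-L^{-1/2}-\epsilon_L(\beta),\qquad\epsilon_L(\beta)=1-\frac{\log(1+\beta\sigma_L^2)}{\log(1+\beta)},$$
*and $\epsilon_L(\beta)\to0$ as $\beta\to\infty$.*

The group $\mathbb Z_N$ has no small subgroups, but Lemma 1(a) allows us to change the group. We use this to show that, for each $\eta>0$, there is a $\sigma>0$ such that $c(N,p)$ is $(\eta,\sigma)$-universal for all large primes $N$ and all $p$.

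Suppose that this fails for some $\eta$. Then there are primes $N\to\infty$, sizes $p$ and supports $K$ for which fewer than $\min(p,|K|)-\eta N$ singular values reach a threshold that tends to zero. We omit the sequence index and pass to subsequences freely. Assume $p/N\to\rho$ and $|K|/N\to\Omega$.

Clearly $\rho\ge\eta$. At least $|K|-(N-p)$ singular values equal 1, so also $\rho\le1-\eta$. By (2) and Lemma 1(b),
$$\limsup\bar J(1_K)\le\min(\rho,\Omega)-\eta\quad\text{for every fixed }\beta. \tag{10}$$
We will contradict (10).

First, we replace $f=1_K$ by a trigonometric polynomial of bounded complexity. List the elements of $\mathbb Z_N$ as $a_1,a_2,\dots$ in decreasing order of $|\hat f|$. Parseval's formula gives $|\hat f(a_i)|\le i^{-1/2}$. We may assume that $|\hat f(a_i)|\to\gamma_i$ for each $i$, and then $\sum\gamma_i^2\le1$.

For $m\ge2$, let $Q_j$ be the set of sums of at most $j$ terms from $\pm a_1,\dots,\pm a_m$. Since $|Q_j|\le(2j+1)^m$, there is a $j$, bounded in terms of $m$ alone, with $|Q_{j+1}|\le(1+1/m)|Q_j|$. Put $Q=Q_j$ and define $\kappa_m$ by
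$$\hat\kappa_m(a)=\omega_m(a)\hat f(a),\qquad\omega_m(a)=|Q\cap(Q+a)|/|Q| .$$
This is the convolution of $f$ with the nonnegative kernel $|\sum_{a\in Q}e(ak/N)|^2/|Q|$, which has mean 1. Thus $0\le\kappa_m\le1$, and $\kappa_m$ has the same mean as $f$. The multiplier $\omega_m$ takes values in $[0,1]$ and is at least $1-1/m$ at $a_1,\dots,a_m$. Its support has size bounded in terms of $m$. Consequently
$$\max_a|\hat f(a)-\hat\kappa_m(a)|\le m^{-1/2}, \tag{11}$$
and, for fixed $m'\ge m$,
$$\limsup_N E_k|\kappa_m-\kappa_{m'}|^2\le m^{-2}+\sum_{i>m}\gamma_i^2 . \tag{12}$$
To verify (12), split Parseval's sum into the ranges $i\le m$, $m<i\le i_0$ and $i>i_0$. The last range has a bounded number of nonzero terms, each at most $1/i_0$. Let $N\to\infty$ and then $i_0\to\infty$.

Put $\delta=\eta/4$, and fix $m$ so that the right side of (12) is less than $\delta^2$. Let $m'\to\infty$ with $N$ so slowly that $E_k|\kappa_m-\kappa_{m'}|\le\delta$ for large $N$. By (11) and Lemma 1(a), $\bar J(f)-\bar J(\kappa_{m'})\to0$. By (3),
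$$\bar J(f)\ge\bar J(\kappa_m)-\delta-o(1)\quad\text{for every fixed }\beta. \tag{13}$$
Note that $m$ does not depend on $\beta$.

Second, we move $\kappa_m$ to a torus. Along a subsequence, each integer relation among $a_1,\dots,a_m$ either holds for all large $N$ or fails for all large $N$. The relations that hold form a subgroup $\mathcal R\subset\mathbb Z^m$. Because $N$ is prime and tends to infinity, $\mathbb Z^m/\mathcal R$ is torsion-free. It is therefore isomorphic to $\mathbb Z^d$, and $d\ge1$ since $a_1\ne a_2$.

Lifting a basis gives vectors $b\in\mathbb Z_N^d$ with two properties. The $a_i$ are fixed integer combinations of the entries of $b$, and $\nu\cdot b\ne0$ for each fixed nonzero $\nu\in\mathbb Z^d$ and all large $N$. Thus $\kappa_m(k)$ is a combination of the functions $e(\nu\cdot b\,k/N)$, with $\nu$ in a fixed finite set $V\subset\mathbb Z^d$. We may assume that its coefficients converge. This yields a trigonometric polynomial $\phi$ on $\mathbb T^d$, with frequencies in $V$, such that
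$$\max_k|\kappa_m(k)-\phi(bk/N)|\to0 .$$
By Weyl's criterion, $bk/N$ becomes uniform on $\mathbb T^d$ when $k$ is uniform on $\mathbb Z_N$. Hence $0\le\phi\le1$, the mean of $\phi$ is $\Omega$, and $t_\pi(\kappa_m)\to t_\pi(\phi)$ for every diagram.

Last, we return to a finite group. Choose $\zeta\in\mathbb Z^d$ with first coordinate 1 and with $\nu\cdot\zeta\ne0$ for all nonzero $\nu\in V$. Choose a prime $L$ larger than $\delta^{-2}$ and than every $|\nu\cdot\zeta|$. Let $\phi_N$ be the restriction of $\phi$ to $\big(\frac1{LN}\mathbb Z/\mathbb Z\big)^d$. Then $t_\pi(\phi_N)\to t_\pi(\phi)$, so Lemma 1(a) gives $\bar J(\kappa_m)-\bar J(\phi_N)\to0$ for every fixed $\beta$.

The element $\zeta/L$ generates a subgroup of order $L$. Every nonconstant term of $\phi$ averages to zero on its cosets, so Lemma 2 applies to $\phi_N$. Only now do we choose $\beta$, so large that $\epsilon_L(\beta)\le\delta$. Together with (13), this gives
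$$\liminf\bar J(1_K)\ge\min(\rho,\Omega)-3\delta ,$$
which contradicts (10). We have established our main result.

**Theorem 1 (Robust Universality).** *For every $\eta>0$ there are $\sigma>0$ and $N_0$ such that $c(N,p)$ is $(\eta,\sigma)$-universal for every prime $N\ge N_0$ and every $p\le N$.*

In particular, for every support of size $q\le p$,
$$\log\det(I+\beta A_{c,K}^HA_{c,K})\ge(q-\eta N)\log(1+\beta\sigma^2).$$
The value $q\log(1+\beta p/N)$, obtained in [1] from idealized orthogonality, is thus attained to leading order in $\log\beta$ by one actual pattern on all supports, when $N\to\infty$ first.

## 5. QUANTIZATION OF THE SAMPLES AND THE DISTORTION

Fix $\epsilon\in(0,1)$ and an arbitrary support with $|K|\le p-\epsilon N$. As in [1], let the $X(k)$, $k\in K$, be independent standard circular Gaussians. We allow any distortion with $\|z\|\le\Delta\sqrt N$, even one that depends on the signal. The decoder returns a minimizer
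$$\hat X\in\arg\min\big\{\|Z\|^2+\lambda\,|\operatorname{supp}Z|\ :\ \|y-A_cZ\|\le\Delta\sqrt N\big\}. \tag{14}$$
It knows neither $K$ nor $|K|$. Write $\hat K=\operatorname{supp}\hat X$.

The parameters are chosen as follows, with $H_b$ the binary entropy in nats. Take $\lambda\ge8/\epsilon$ so large that $H_b(3/\lambda)+\lambda^{-2}\le\epsilon/200$. Put $\alpha=\lambda^{-2}$ and $\eta=\alpha/2$. Take $\theta\le\epsilon/48$ so small that $(22\theta^2/\alpha)^{\alpha/2}\le1/4$. These numbers depend only on $\epsilon$. Assume that $c$ is $(\eta,\sigma)$-universal and that $N$ is large in terms of $\epsilon$, and set $\Delta=\theta\sigma$.

Except with exponentially small probability, $\|X\|^2\le2N$. Since $X$ is feasible in (14),
$$\|\hat X\|^2+\lambda|\hat K|\le\|X\|^2+\lambda|K|,\qquad\|A_c(\hat X-X)\|\le2\Delta\sqrt N. \tag{15}$$
In particular, $|\hat K|\le|K|+2N/\lambda$.

First, consider a wrong support $K'$ with $|K'|\le|K|+2N/\lambda$ and $|K\setminus K'|>\alpha N$. Choose $K_1\subset K\setminus K'$ of size $\lceil\alpha N\rceil$. Then $|K'\cup K_1|\le p$. The left singular vectors of $A_{c,K'\cup K_1}$ with singular values $\ge\sigma$ span a space of dimension at least $|K'|+|K_1|-\eta N$. Let $Y$ be its intersection with $\ker A_{c,K'}^H$. Then $w=\dim Y\ge\alpha N/2$, and
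$$\|A_{c,K}^Hv\|\ge\|A_{c,K_1}^Hv\|\ge\sigma\|v\|\quad\text{for }v\in Y .$$
The projection of $A_cX$ onto $Y$ is therefore Gaussian with covariance at least $\sigma^2I$. If $\hat K=K'$, then (15) forces this projection to have norm at most $2\Delta\sqrt N$. That event depends on $X$ alone and has probability at most
$$\frac{(4\theta^2N)^w}{w!}\le(11\theta^2N/w)^w\le4^{-N}.$$
There are at most $2^N$ sets $K'$. Except with probability $2^{-N}$, we conclude that $|K\setminus\hat K|\le\alpha N$. By (15),
$$|\hat K\setminus K|\le3N/\lambda,\qquad|\hat K\triangle K|\le4N/\lambda,\qquad\|\hat X\|^2\le\|X\|^2+N/\lambda. \tag{16}$$

Second, consider the amplitudes. Let $K''\supset K$ satisfy $|K''\setminus K|\le3N/\lambda$, so that $|K''|\le p$. Let $\Pi$ be the projection onto the right singular vectors of $A_{c,K''}$ with singular values below $\sigma$. Its rank is at most $\eta N$, so $E\exp(\|\Pi X\|^2/2)\le2^{\eta N}$. There are at most $\exp(NH_b(3/\lambda))$ such sets. Except with probability $\exp(-\epsilon N/200)$, all of them satisfy $\|\Pi X\|^2\le\epsilon N/50$.

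Take $K''=K\cup\hat K$ and $U=\hat X-X$. By (15), $\|U-\Pi U\|\le2\theta\sqrt N$. With (16),
$$\|U\|^2=\|\hat X\|^2-\|X\|^2-2\operatorname{Re}\langle X,U\rangle\le N/\lambda+2\|\Pi X\|\,\|U\|+6\theta N .$$
It follows that
$$\|U\|^2\le2N/\lambda+4\|\Pi X\|^2+12\theta N\le\epsilon N .$$

Last, consider the quantizer. Apply a saturating uniform quantizer with step $\Delta/2$ and range $[-\Gamma,\Gamma]$ to the real and imaginary parts of each sample. Rounding contributes at most $\Delta\sqrt N/2$ to $\|z\|$. Overload contributes the distance from $A_cX$ to the cube $[-\Gamma,\Gamma]^{2p}$.

Each real coordinate is Gaussian with variance at most $1/2$, so the mean square of this distance is at most $2N\exp(-\Gamma^2)$. Take $\Gamma^2=\log(32/\Delta^2)$. The distance is a 1-Lipschitz function of $X$. By Gaussian concentration, it exceeds $\Delta\sqrt N/2$ with probability at most $\exp(-\Delta^2N/16)$. Hence $\lceil\log_2(4\Gamma/\Delta)\rceil$ bits per real coordinate suffice. By Theorem 1, $\sigma$ and thus $\Delta$ can be taken to depend only on $\epsilon$. This proves the following statement.

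**Theorem 2 (Sufficient Density).** *For every $\epsilon\in(0,1)$ there are $B$, $N_1$ and $b>0$ such that the following holds for every prime $N\ge N_1$ and every $p\le N$. Let $K$ be any support with $|K|\le p-\epsilon N$, carrying independent standard circular Gaussian amplitudes. Quantize each sample on $c(N,p)$ with a fixed uniform scalar quantizer of $B$ bits. Then, with probability at least $1-\exp(-bN)$, the decoder (14) achieves*
$$|\hat K\triangle K|\le\epsilon N\qquad\text{and}\qquad\|\hat X-X\|^2\le\epsilon N .$$

The density cannot be lowered below the occupancy. Even with $K$ known and exact samples, the mean squared error is at least $|K|-p$. In the order of limits used in [1], first $N\to\infty$ and then high rate, the Landau density is therefore the exact threshold for approximate recovery at prime lengths. No statistical model of the support is needed.

## 6. THE REQUIRED PRECISION

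Theorem 1 does not say how small $\sigma$ is. We give an explicit bound that depends on $N$, and then a limit that no pattern can beat.

For the explicit bound we use the classical norm argument for algebraic integers. Let $d$ divide $N-1$, and let $c$ be a union of cosets of the group of $d$-th powers in $\mathbb Z_N^*$. For $|K|\le p$, the number $\det(NA_{c,K}^HA_{c,K})$ lies in $\mathbb Z[e(1/N)]$. The automorphism $e(1/N)\mapsto e(t/N)$ replaces $c$ by $tc$, so it fixes this number whenever $t$ is a $d$-th power.

The product of the conjugates over $d$ coset representatives is thus a rational integer. It is positive by Chebotarev's theorem, and each factor is at most $N^{|K|}$. Hence $\det(A_{c,K}^HA_{c,K})\ge N^{-d|K|}$. All singular values are at most 1, so at most $\eta N$ of them are smaller than $N^{-d/(2\eta)}$. For $|K|>p$, pass to a subset of size $p$.

We may now apply the argument of Section 5. Taking $\Gamma=\sqrt{2\log N}$, an overload occurs with probability at most $2/N$. We obtain the following.

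**Theorem 3 (Power Residues).** *Let $N$ be prime and $d\mid N-1$. Every union $c$ of cosets of the $d$-th powers is $(\eta,N^{-d/(2\eta)})$-universal for every $\eta>0$. For such a pattern and fixed $\epsilon$, the two error bounds of Theorem 2 hold, for the same signals, with $O_\epsilon(d\log N)$ bits per sample and with probability $1-O_\epsilon(1/N)$.*

For example, the quadratic residues serve in this way for every support of occupancy at most $1/2-2\epsilon$, when $N$ is large.

We turn to the limit. Arithmetic progressions are known to obstruct stable universal sampling in continuous time [21], and they do so here as well. Let $c$ be any pattern whose density $\rho=p/N$ lies in $[\rho_0,1-\rho_0]$, and put $v=\rho_0(1-\rho_0)/2$. Fix a large integer $\ell$ and let $N$ be large in terms of $\ell$. For uniform $a$ and uniform $t\ne0$, set
$$Z=|c\cap\{a,a+t,\dots,a+(\ell-1)t\}|-\rho\ell .$$
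Any two terms of the progression form a uniform pair of distinct points. Hence $EZ^2=\rho(1-\rho)\ell(N-\ell)/(N-1)\ge v\ell$. Fix $t$ with $E_aZ^2\ge v\ell$. Replacing $(c,K)$ by $(t^{-1}c,tK)$ does not change the singular values, so we may assume $t=1$. Let $K$ be an interval of $p$ frequencies.

Put $z_0=\sqrt{v\ell/2}$. Since $|Z|\le\ell$, we have $E[\,|Z|;\,|Z|\ge z_0]\ge v/2$. Passing to the complements of $c$ and $K$ negates $Z$. It also preserves the singular values below 1, because the two matrices are complementary square blocks of a unitary matrix. We may therefore assume $E[Z;Z\ge z_0]\ge v/4$. Averaging over shifts, we find disjoint windows of length $\ell$, each with $Z\ge z_0$, on which
$$\sum Z\ge\lfloor N/\ell\rfloor\,v/4 .$$

Consider all $\ell$ rows of one window, restricted to the columns in $K$. Up to a diagonal unitary conjugation and an error $o(1)$, their Gram matrix is the $\ell\times\ell$ prolate matrix with entries $\sin(\pi\rho(a-a'))/(\pi(a-a'))$. This matrix has trace $\rho\ell$. By [22, Theorem 1], for $\xi\le1/4$ it has at most $C\log(2\ell)\log(1/\xi)$ eigenvalues in $(\xi,1-\xi)$, where $C$ is absolute. Take $\xi=\exp(-b_1\sqrt\ell/\log\ell)$ with $b_1=b_1(\rho_0)>0$ small. Then at most $\rho\ell+z_0/2$ of its eigenvalues exceed $\xi$.

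The $\rho\ell+Z$ sampled rows of the window therefore support a subspace of dimension at least $Z/2$ on which $\|A_{c,K}^Hu\|^2\le2\xi\|u\|^2$. The subspaces of different windows are orthogonal. On their sum, the compression of $A_{c,K}A_{c,K}^H$ has average eigenvalue at most $2\xi$. By Markov's inequality and interlacing, at least $\lfloor N/\ell\rfloor v/16$ singular values of $A_{c,K}$ are at most $2\sqrt\xi$. The choice $\ell=\lfloor v/(20\eta)\rfloor$ yields our final statement.

**Theorem 4 (Necessary Precision).** *For every $\rho_0\in(0,1/2]$ there is $b>0$ such that, for all sufficiently small $\eta$ and all primes $N$ large in terms of $\eta$ and $\rho_0$, every $(\eta,\sigma)$-universal pattern of density in $[\rho_0,1-\rho_0]$ has*
$$\sigma\le\exp\Big(-\frac{b\,\eta^{-1/2}}{\log(1/\eta)}\Big).$$

In particular, the exceptional directions in Theorem 1 cannot be removed while $\sigma$ stays fixed. We have not determined the true dependence of $\sigma$ on $\eta$. Composite lengths and efficient decoding also remain open.

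## 7. REFERENCES

[1] M. Gastpar and Y. Bresler, "On the necessary density for spectrum-blind nonuniform sampling subject to quantization," in *Proc. IEEE ICASSP*, 2000.

[2] H. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[3] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[4] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[5] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[6] B. Osgood, A. Siripuram and W. Wu, "Discrete sampling and interpolation: Universal sampling sets for discrete bandlimited spaces," arXiv:1204.0992, 2012.

[7] A. H. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" *SIAM Rev.*, vol. 64, 2022.

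[8] R. Shah and J. Urschel, "On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices," arXiv:2604.15135, 2026.

[9] A. Tulino, G. Caire, S. Shamai and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] A. Tulino, G. Caire, S. Verdú and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[12] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[13] Y. Chen, A. J. Goldsmith and Y. C. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

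[14] R. Salem and A. Zygmund, "On lacunary trigonometric series," *Proc. Natl. Acad. Sci. USA*, vol. 33, 1947.

[15] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Struct. Algorithms*, vol. 5, 1994.

[16] W. Bryc, A. Dembo and T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices," *Ann. Probab.*, vol. 34, 2006.

[17] B. Green and T. Tao, "Linear equations in primes," *Ann. of Math.*, vol. 171, 2010.

[18] B. Green, "A Szemerédi-type regularity lemma in abelian groups, with applications," *Geom. Funct. Anal.*, vol. 15, 2005.

[19] P. Candela and O. Sisask, "On the asymptotic maximal density of a set avoiding solutions to linear equations modulo a prime," *Acta Math. Hungar.*, vol. 132, 2011.

[20] B. Szegedy, "Limits of functions on groups," *Trans. Amer. Math. Soc.*, vol. 370, 2018.

[21] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

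[22] S. Karnik, J. Romberg and M. A. Davenport, "Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences," *Appl. Comput. Harmon. Anal.*, vol. 55, 2021.
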